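# Total variation regularization applied to Poisson-type source identification: uniqueness on boxes and analytic domains

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the identification of the source in $-\Delta u+qu=v$, with constant $q\ge 0$, from boundary observations in two or three dimensions, using least squares with isotropic total variation (TV) regularization. The forward operator has an infinite dimensional null space, and the cost functional is not strictly convex. We prove that the minimizer is nevertheless unique if the source domain is a box, or has a connected smooth boundary that is either analytic or nowhere analytic. For any other connected smooth boundary, the minimizers form at most a line segment. This holds for every regularization parameter and all $L^2$ data, except that slightly more integrability is needed in three dimensions when the source domain touches the observation boundary. No source condition or structural assumption on the solution is required. The proof shows that every level surface of a minimizer reaches the boundary of the source domain, and that the difference of two minimizers has a unique continuation property along that boundary. We also prove that, without pointwise bounds, the minimizers stay a fixed distance away from any given interior inclusion.

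## 1 Introduction

Throughout the text,

- $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain, and the subdomain $\omega\subseteq\Omega$ is the control domain,
- $L=-\Delta+q$, and $q,\beta\ge0$ are constants with $q+\beta>0$,
- $d\in L^2(\partial\Omega)$ is the data and $\rho>0$ is a parameter,
- $-\infty\le a<b\le\infty$ are constants, and "without bounds" means $a=-\infty$, $b=\infty$,
- $\mathrm{TV}(v)=\int_\omega|Dv|$, with the Euclidean norm, and $\mathrm{Per}(E)=\mathrm{TV}(1_E)$.

Our subject is the problem

$$\min_{v\in BV(\omega),\ a\le v\le b}J(v),\qquad J(v)=\frac12\rho\|Kv-d\|^2_{L^2(\partial\Omega)}+\mathrm{TV}(v),\tag{1}$$

where $Kv=u|_{\partial\Omega}$ and

$$Lu=1_\omega v\ \text{ in }\Omega,\qquad \nabla u\cdot\mathbf n+\beta u=0\ \text{ on }\partial\Omega.\tag{2}$$

The classical theory [1,11] gives a unique solution if $K$ is injective, or if a term $\frac12\kappa\|v\|_{L^2}^2$ with $\kappa>0$ is added to $J$. Here $K$ annihilates $L\varphi$ for every $\varphi\in C_c^\infty(\omega)$. Elvetun and Nielsen met this difficulty in their study of the split Bregman algorithm [15, Sect. 5.2]. They computed convincing reconstructions on a square with $\kappa=0$, but could not guarantee that the solution was unique.

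Our main result, Theorem 3, is that no extra term is needed. Problem (1) has exactly one solution if $\omega$ is a box, or if $\partial\omega$ is connected, smooth, and either analytic or nowhere analytic. For other connected smooth boundaries, the solution set is a point or a segment. The choice $\omega=\Omega$ is allowed. The data are arbitrary, apart from the requirement $d\in L^r(\partial\Omega)$ for some $r>2$ when $n=3$ and $\overline\omega$ meets $\partial\Omega$.

Earlier analyses of TV regularization with a non-injective operator assume what is proved here. De Castro, Duval and Petit [14] obtain identifiability from a source condition together with injectivity on the associated face of the TV ball. Cristinelli, Iglesias and Walter [13] assume that finitely many optimal shapes have linearly independent images. Finite element approximations of TV-regularized source identification with pointwise bounds are studied in [19].

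The closest uniqueness theorems that we know of are those of Baratchart, Hardin and Villalobos Guillén [3,4]. They also hold for all data in the presence of a null space. However, the penalty there is the mass of a vector measure and the null space consists of divergence-free measures, so these theorems do not apply to (1).

Our proof also explains a failure of the method. The experiments in [7,17] show that unweighted TV moves interior sources to the boundary, and a heuristic discussion is given in [17]. For Tikhonov regularization the analogous effect follows from a maximum principle [16]. Theorem 1 shows, for the domains and data above, that every level surface of a solution of (1) reaches $\partial\omega$. Without bounds, no choice of data and parameter brings the solution arbitrarily close to an interior inclusion.

Several known ideas enter the argument. The description of level sets by a prescribed curvature problem is standard [10,14]. Harnack's inequality was used to obtain Lipschitz normals for minimal foliations by Solomon [28]. Following level sets to the boundary is a familiar step for least gradient problems [24]. Sect. 4 combines the strategy of Bukhgeim and Klibanov [6] with a correction of the Hessian of the kind used for striated regularity in fluid mechanics [12,26].

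The remaining sections have the following content:

- Sect. 2 shows that the level surfaces of all solutions share a Lipschitz normal field near the smooth part of $\partial\omega$.
- Sect. 3 shows that each of these surfaces reaches $\partial\omega$.
- Sect. 4 contains the unique continuation theorem.
- Sect. 5 proves uniqueness.
- Sect. 6 treats the split Bregman algorithm and the example in [15].
- Sect. 7 summarizes the results and lists the cases left open.

## 2 Level sets of the solutions

We use three assumptions:

$\mathcal A\mathbf 1$: $\omega$ is a box, i.e. a product of intervals, or $\partial\omega$ is connected and of class $C^\infty$.

$\mathcal A\mathbf 2$: If $n=3$ and $\overline\omega\not\subset\Omega$, then $d\in L^r(\partial\Omega)$ for some $r>2$.

$\mathcal A\mathbf 3$: $\omega$ is a box, or $\partial\omega$ is real analytic, or no nonempty relatively open part of $\partial\omega$ is real analytic.

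The first two are always in force, and $\mathcal A\mathbf 3$ is used only where stated. By $\mathcal A\mathbf 1$, the set $\mathbb R^n\setminus\overline\omega$ is connected. We write $\Gamma$ for the smooth part of $\partial\omega$, which for a box is the union of the open faces. Sets that differ by a null set are identified.

Since $n\le3$, the Sobolev and trace theorems show that $K:L^{4/3}(\omega)\to L^4(\partial\Omega)$ is bounded. The embedding $BV(\omega)\subset L^{4/3}(\omega)$ is compact.

**Lemma 1** *If $w\in L^\infty(\omega)$ and $Kw=0$, then there is $u\in H^2(\mathbb R^n)\cap C^1(\mathbb R^n)$ with*

$$Lu=1_\omega w\ \text{ in }\mathbb R^n,\qquad u=0\ \text{ in }\mathbb R^n\setminus\omega.\tag{3}$$

*In particular, $K1\neq0$.*

*Proof* The state has zero Cauchy data on $\partial\Omega$, so its extension by zero solves the equation in $\mathbb R^n$. This extension is analytic in the connected set $\mathbb R^n\setminus\overline\omega$ and vanishes far away. It therefore vanishes in all of that set. The regularity follows from interior $W^{2,s}$ estimates. If $K1=0$, testing (3) with $e^{\sqrt q\,x_1}$ gives $\int_\omega e^{\sqrt q\,x_1}\,dx=0$, which is false. $\square$

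For $\xi\in L^2(\partial\Omega)$, the function $p=K^*\xi$ is the restriction to $\omega$ of the solution of $Lp=0$ in $\Omega$ with $\nabla p\cdot\mathbf n+\beta p=\xi$. This solution is smooth in $\Omega$. It is Hölder continuous on $\overline\Omega$ if $\xi\in L^r(\partial\Omega)$ with $r>n-1$, see [25]. Hence, if $\xi$ has the integrability required of $d$,

$$Lp=0\ \text{ in }\omega,\qquad p\in C^{0,\alpha}(\overline\omega)\ \text{ for some }\alpha\in(0,1).\tag{4}$$

Given any $p$ satisfying (4), let $\mathcal M$ be the family of minimizers of

$$\mathcal F(E)=\mathrm{Per}(E)-\int_Ep\,dx,\qquad E\subseteq\omega,$$

and define

$$\mathcal V_p=\big\{v\in BV(\omega):\ \{v>t\}\in\mathcal M\cup\{\emptyset,\omega\}\text{ for a.e. }t\big\}.$$

This class is invariant under the addition of constants.

**Lemma 2** *(a) Every minimizer of $\mathrm{TV}(v)-\int_\omega pv$ subject to $a\le v\le b$ belongs to $\mathcal V_p$.*

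*(b) Problem (1) has a solution. All solutions have the same image $Kv$. They belong to $\mathcal V_p$ for $p=\rho K^*(d-Kv)$, and this $p$ satisfies (4).*

*Proof* (a) Take finite $s<t$ in $[a,b]$ and a set $E$ of finite perimeter. Put $T=\min\{\max\{v,s\},t\}$. The function $v-T+s+(t-s)1_E$ respects the bounds. Comparing it with $v$ and using the coarea formula gives

$$\int_s^t\mathcal F(\{v>\sigma\})\,d\sigma\le(t-s)\mathcal F(E).$$

Thus $\{v>\sigma\}\in\mathcal M$ for a.e. $\sigma\in(a,b)$. The level sets with $\sigma\notin[a,b]$ are trivial.

(b) Since $K1\ne0$, Poincaré's inequality bounds minimizing sequences in $BV(\omega)$, and existence follows. The data term is strictly convex in $Kv$, so $Kv$ is unique. As $Kv\in L^4(\partial\Omega)$, the function $p$ satisfies (4). The first-order condition for (1) says that each solution is a minimizer as in (a). $\square$

We now fix $p$ satisfying (4). For $E\subseteq\omega$, let $\Sigma_E$ consist of the points of $\overline\omega$ in every neighborhood of which both $E$ and $\omega\setminus E$ have positive measure. Put

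$$\Lambda=\bigcup_{E\in\mathcal M}\Sigma_E.$$

We treat boundary points by reflection. Near a point of $\overline\omega$, choose coordinates $y$ in which $\omega$ is given by $y_j>0$, $j\in I$.

- At interior points, where $I=\emptyset$, and for boxes, the coordinates are Cartesian.
- At points of $\Gamma$ we use boundary normal coordinates. Then $I=\{n\}$, $y_n$ is the distance to $\Gamma$, and the Euclidean metric $g$ satisfies $g^{nn}=1$ and $g^{jn}=0$ for $j<n$.

Extend $E$, $p$ and $g$ evenly across the planes $y_j=0$, $j\in I$. The extended metric is Lipschitz. If $E\in\mathcal M$, the extended set minimizes the extended functional under compactly supported changes. Indeed, it has no perimeter on the reflection planes, and the part of a competitor in each sector gives a competitor for $E$.

We can therefore use the following regularity theorem; see [23, Part III], and [27] for variable coefficients. Let $g$ be a Lipschitz metric on a ball of dimension at most seven. Consider the sets with

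$$\mathrm{Per}_g(E)\le \mathrm{Per}_g(E')+C_0|E\triangle E'|$$

whenever $E\triangle E'$ is compactly contained in the ball. Their boundaries are $C^{1,\gamma}$ hypersurfaces for some $\gamma>0$. On compact subsets, the size of the cylinders in which these sets are subgraphs, and the $C^{1,\gamma}$ norms of the graphs, are uniform. (The uniformity follows from $\varepsilon$-regularity and the compactness of this class of sets.) We may assume that $\gamma\le\alpha$.

**Lemma 3**

*(a) $\mathcal M$ is nonempty, compact in $L^1$, and closed under finite unions and intersections.*

*(b) For $E\in\mathcal M\setminus\{\emptyset,\omega\}$, the set $\Sigma_E$ is a $C^{1,\gamma}$ hypersurface that meets $\partial\omega$ orthogonally. For a box it is orthogonal to every closed face that it meets, and it contains no vertex. Moreover, $|E|$ and $|\omega\setminus E|$ have a positive lower bound independent of $E$.*

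*(c) $\Lambda$ is compact. The outer normal $\nu_E(x)$ is the same for all $E\in\mathcal M$ with $x\in\Sigma_E$, and it defines a continuous field $\nu$ on $\Lambda$.*

*(d) Each $v\in\mathcal V_p$ is bounded and is constant near every point of $\overline\omega\setminus\Lambda$. All its level sets $\{v>t\}$ belong to $\mathcal M\cup\{\emptyset,\omega\}$.*

*Proof* Part (a) follows from the direct method and the inequality of measures

$$|D1_{E\cap E'}|+|D1_{E\cup E'}|\le|D1_E|+|D1_{E'}|.\tag{5}$$

For $E,E'\in\mathcal M$, minimality forces equality in (5). Part (b) follows from the regularity theorem, because at a point of a reflection plane the normal is invariant under the reflection.

For (c), let $x\in\Sigma_E\cap\Sigma_{E'}$ and consider the extended sets. If $\nu_E(x)\ne\pm\nu_{E'}(x)$, then $E\cap E'$ has density in $(0,1/2)$ at $x$, contrary to its regularity. If the normals are opposite, then $E\cap E'$ has density $0$ and $E\cup E'$ has density $1$. By regularity, neither has any perimeter near $x$, so (5) is strict. Hence the normals agree.

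Next, let $x_k\in\Sigma_{E_k}$ and $x_k\to x$. A subsequence of $E_k$ converges to some $E\in\mathcal M$. The uniform $C^{1,\gamma}$ bounds give $x\in\Sigma_E$ and $\nu_{E_k}(x_k)\to\nu_E(x)$ along this subsequence. This proves (c).

In (d), boundedness follows from the volume bounds in (b). Local constancy follows from

$$Dv=\int_{\mathbb R}D1_{\{v>t\}}\,dt.\tag{6}$$

The last claim follows from (a), since $\{v>s\}\to\{v>t\}$ as $s\downarrow t$. $\square$

**Lemma 4** *(a) If $E,E'\in\mathcal M$ and $\Sigma_E$, $\Sigma_{E'}$ share a point of $\omega$, then they coincide near that point.*

*(b) At each $x_0\in\Gamma$ there are boundary normal coordinates, a half ball $B^+$ and a Lipschitz field $N=(1,N_2,\dots,N_n)$ on $\overline{B^+}$ such that $N_n=0$ on $\{y_n=0\}$ and*

$$\partial_jv=N_j\,\partial_1v\quad\text{as measures in }B^+,\qquad j=1,\dots,n,\quad v\in\mathcal V_p.\tag{7}$$

*Proof* If $x_0\in\Gamma\setminus\Lambda$, take $N=e_1$. Now let $x_0\in\Lambda\cap(\omega\cup\Gamma)$, and choose coordinates centered at $x_0$ with $g(0)=\mathrm{Id}$ and $\nu(x_0)=e_1$. In the boundary case, $y_1$ is a tangential variable. Write $\hat y=(y_2,\dots,y_n)$.

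By uniform regularity and the continuity of $\nu$, there is a fixed cylinder over a cube $Q$ in which every extended $E\in\mathcal M$ whose boundary passes close enough to $0$ has the form $\{y_1<h_E(\hat y)\}$. The functions $h_E$ are uniformly bounded in $C^{1,\gamma}(Q)$. They are weak solutions of

$$-\operatorname{div}\Phi_\xi(h,\hat y,\nabla h)+\Phi_{y_1}(h,\hat y,\nabla h)=\tilde p(h,\hat y),\tag{8}$$

where $\Phi(y,\xi)=\sqrt{\det g}\,|(1,-\xi)|_g$ and $\tilde p=p\sqrt{\det g}$. Here $|\cdot|_g$ is the norm on covectors. All derivatives of $\Phi$ with respect to $(y_1,\xi)$ are locally Lipschitz, and $\Phi_{\xi\xi}$ is positive definite.

On the unreflected side, (8) has smooth structure and a Hölder continuous right-hand side. In the boundary case, $\partial_nh=0$ on $\{y_n=0\}$. Schauder theory [18, Ch. 6] therefore shows that the gradients $\nabla h_E$ are uniformly Lipschitz on a smaller cube.

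Consider two such sets $E$ and $E'$. The functions $h^+=\max\{h_E,h_{E'}\}$ and $h^-=\min\{h_E,h_{E'}\}$ describe $E\cup E'$ and $E\cap E'$, so they solve (8). They also satisfy uniform $C^{1,\gamma}$ bounds, because $\nabla h_E=\nabla h_{E'}$ on the contact set by Lemma 3(c). Their difference $f=|h_E-h_{E'}|$ solves

$$-\operatorname{div}(A\nabla f+Bf)+B\cdot\nabla f+B_0f=Vf,\qquad V=\int_0^1\partial_1\tilde p(h^-+\theta f,\hat y)\,d\theta.$$

Here $A$ is uniformly elliptic, and $A,B,B_0$ are uniformly bounded in $C^{0,\gamma}$. In the interior case, $V$ is bounded.

In the boundary case, (4) and interior estimates give $|\nabla^kp|\le C|y_n|^{\alpha-k}$ for $k=1,2$. Thus $|V|\le C|y_n|^{\alpha-1}$ and $|\nabla V|\le C|y_n|^{\alpha-2}$. Let $W$ be the primitive of $V$ in $y_n$ that vanishes at $y_n=0$. Then $W$ is uniformly bounded in $C^{0,\alpha}$. This is clear in the $y_n$ direction, and a tangential step of length $\varepsilon$ changes $W$ by at most

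$$C\int_0^\infty\min\{s^{\alpha-1},\varepsilon s^{\alpha-2}\}\,ds\le C\varepsilon^\alpha.$$

Writing $Vf=\partial_n(Wf)-W\partial_nf$ removes the unbounded coefficient.

In both cases, Harnack's inequality and the $C^{1,\gamma}$ estimate for equations in divergence form apply [18, Theorems 8.20 and 8.32]. (For $n=2$, add a dummy variable.) On a smaller cube $Q'$ they give

$$\sup_{Q'}\,(f+|\nabla f|)\le C\inf_{Q'}f.$$

This proves (a). It also gives $|\nabla h_E-\nabla h_{E'}|\le C|h_E-h_{E'}|$ on $Q'$.

Together with the uniform Lipschitz bound on each $\nabla h_E$, this shows that

$$N(y)=(1,-\nabla h_E(\hat y)),\qquad y\in\Sigma_E,$$

is Lipschitz on $\Lambda$ near $0$. In the boundary case $|N_n|\le Cy_n$, so $N_n$ remains Lipschitz when we set it equal to zero on $\{y_n=0\}$. Extend each component to a Lipschitz function on a half ball. Then (7) holds for each $1_E$, $E\in\mathcal M$, and by (6) it holds for each $v\in\mathcal V_p$. $\square$

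## 3 Every level surface reaches the boundary

The next lemma is an analogue of Earnshaw's theorem, according to which a charged body has no stable equilibrium in a harmonic potential.

**Lemma 5** *No $E\in\mathcal M$ can be written as $E_1\cup E_2$ with $|E_1|>0$, $\overline{E_1}\subset\omega$, and $E_2$ empty or at positive distance from $E_1$. Moreover, the closure of every connected component of $\Sigma_E\cap\omega$ meets $\Gamma$.*

*Proof* Suppose that such a splitting exists, and define, for small $z$,

$$m(z)=\int_{E_1}p(x+z)\,dx.$$

Removing $E_1$ cannot decrease $\mathcal F$, so $m(0)\ge\mathrm{Per}(E_1)>0$. Translating $E_1$ cannot decrease $\mathcal F$ either, so $m$ has a local maximum at $0$. By (4), $\Delta m=qm\ge0$ near $0$. Hence $m$ is constant near $0$, and $(E_1+z)\cup E_2\in\mathcal M$ for all small $z$.

The normal of the compact hypersurface $\partial E_1$ is not locally constant. Choose nearby points $x,x'\in\partial E_1$ with different normals and take $z=x-x'$. We obtain two members of $\mathcal M$ with different normals at $x$, contrary to Lemma 3(c).

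Now suppose that a component $\Sigma$ of $\Sigma_E\cap\omega$ is compact. It encloses a bounded open set $O$, and $\overline O\subset\omega$ because $\mathbb R^n\setminus\omega$ is connected and unbounded. After replacing $(E,p)$ by $(\omega\setminus E,-p)$ if necessary, $E$ agrees with $O$ near $\Sigma$. Then $E\cap O$ and $E\setminus O$ form a forbidden splitting.

Each component therefore accumulates at a point of $\partial\omega$. If that point lies on an edge of a box, the component is locally a graph over a quarter disc, and its closure also meets the adjacent open faces. $\square$

**Lemma 6** *(a) If $v_1,v_2\in\mathcal V_p$ agree near every point of $\Gamma$, then $v_1=v_2$.*

*(b) $\Gamma\setminus\Lambda\neq\emptyset$.*

*Proof* (a) The sets $E=\{v_1>t\}$ and $E'=\{v_2>t\}$ agree near $\Gamma$. By Lemma 5, each component of $\Sigma_E\cap\omega$ meets $\Sigma_{E'}$. By Lemma 4(a), it is then contained in $\Sigma_{E'}$. The same holds with the roles reversed, and the normals agree. Thus $D1_E=D1_{E'}$ in $\omega$. The difference $1_E-1_{E'}$ is constant and vanishes near $\Gamma$, so $E=E'$ for every $t$.

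(b) We may assume that $\Lambda\ne\emptyset$. By Lemma 3, there is $E_0\in\mathcal M$ of least positive volume, and $E_0\ne\omega$. By Lemma 5, $\Sigma_{E_0}$ meets $\Gamma$, and it does so orthogonally. Hence $E_0$ contains a relative neighborhood of some $x_0\in\Gamma$. If $x_0\in\Sigma_E$ for some $E\in\mathcal M$, then $E\cap E_0\in\mathcal M$ has smaller positive volume. Thus $x_0\notin\Lambda$. $\square$

**Theorem 1** *Assume $\mathcal A\mathbf 1$–$\mathcal A\mathbf 2$, and let $v$ solve (1). For every $t$, the closure of each component of $\Sigma_{\{v>t\}}\cap\omega$ meets $\partial\omega$. If (1) is posed without bounds and a measurable set $G\subset\omega$ has distance $\delta>0$ from $\partial\omega$, then*

$$\|v-1_G\|_{L^1(\omega)}\ge\min\{|G|,\ |B_{\delta/32}|\}.\tag{9}$$

*The right-hand side is independent of $d$ and $\rho$.*

*Proof* The first claim follows from Lemmas 2, 3(d) and 5.

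Without bounds, the positively homogeneous functional $\mathrm{TV}(\varphi)-\int_\omega p\varphi$ has a minimizer and is therefore nonnegative. Hence $\min\mathcal F=0$, $\emptyset,\omega\in\mathcal M$, and $|\int_Bp|\le\mathrm{Per}(B)$ for every ball $B\Subset\omega$. The mean of a solution of $Lp=0$ over a ball equals its value at the center times a factor that is at least one. It follows that

$$|p(x)|\le n/\operatorname{dist}(x,\partial\omega).$$

Let $E=\{v>t\}$ with $0<t<1$. Suppose first that the support of $1_E$ contains no point at distance $\delta/2$ from $\partial\omega$. By Lemma 5, the part of $E$ at greater distance is null, so $|G\setminus E|=|G|$.

Otherwise, let $x$ be such a point and put $m(r)=|E\cap B_r(x)|>0$ for $0<r\le\delta/8$. These balls miss $G$, and $|p|\le4n/\delta$ on them. For a.e. $r$, the isoperimetric inequality and $m\le|B_1|r^n$ give

$$2m'(r)=\mathcal F(E\cap B_r)+\mathcal F(E\setminus B_r)\ge n|B_1|^{1/n}m^{1-1/n}-\frac{4n}{\delta}m\ge\frac n2|B_1|^{1/n}m^{1-1/n}.$$

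Thus $m(r)\ge|B_{r/4}|$, and $|E\setminus G|\ge|B_{\delta/32}|$. Integrating $|\{v>t\}\triangle G|$ over $t\in(0,1)$ proves (9). $\square$

## 4 Unique continuation along the boundary

By Lemma 6, it remains to show that two solutions agree near $\Gamma$. Their difference $w$ satisfies (3) and (7). Since $w$ is only of bounded variation and $N$ is only Lipschitz, we need a Carleman estimate for right-hand sides in divergence form.

Let $\mathcal P=\partial_i(g^{ij}\partial_j)$, where $(g^{ij})$ is real, symmetric, Lipschitz and uniformly elliptic. Repeated indices are summed. On an open annulus $\mathcal O$ centered at $0$, with positive inner radius, put

$$\phi(y)=e^{-\mu|y|^2},\qquad\|f\|_\tau=\|e^{\tau\phi}f\|_{L^2}.$$

The classical Carleman estimate states that, if $\mu$ is fixed large enough, then for all large $\tau$

$$\tau^{3/2}\|f\|_\tau+\tau^{1/2}\|\nabla f\|_\tau\le C\|\mathcal Pf\|_\tau\tag{10}$$

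for every $f\in H^2$ with compact support in $\mathcal O$. See [20, Ch. VIII], and [22] for Lipschitz coefficients. In this section, constants are independent of $\tau$. Estimates of the following type are also known. We include a proof that covers Lipschitz coefficients.

**Lemma 7** *Let $\mathcal Pf=\operatorname{div}H+H_0$ with $f,H,H_0\in L^2_{\rm loc}$. Then $f\in H^1_{\rm loc}$. If $f,H,H_0$ are supported in a fixed compact subset of $\mathcal O$, then for all large $\tau$*

$$\tau^{1/2}\|f\|_\tau+\tau^{-1/2}\|\nabla f\|_\tau\le C\big(\|H\|_\tau+\|H_0\|_\tau\big).\tag{11}$$

*Proof* Let a subscript $\varepsilon$ denote convolution with a standard mollifier $\eta_\varepsilon$. Then

$$\mathcal Pf_\varepsilon=\operatorname{div}(H_\varepsilon+\mathcal Rf)+(H_0)_\varepsilon,\tag{12}$$

where

$$(\mathcal Rf)^i(y)=\int\Big[\big(g^{ij}(y)-g^{ij}(z)\big)\partial_j\eta_\varepsilon(y-z)+\partial_jg^{ij}(z)\,\eta_\varepsilon(y-z)\Big]f(z)\,dz.$$

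The kernel is supported in $|y-z|\le\varepsilon$. It is bounded by $C\varepsilon^{-n}$, and its $y$-gradient is bounded by $C\varepsilon^{-n-1}$. Caccioppoli's inequality applied to (12) therefore bounds $f_\varepsilon$ in $H^1_{\rm loc}$, which proves the first claim.

Put $\mathcal H=\|H\|_\tau+\|H_0\|_\tau$. Testing the equation with $e^{2\tau\phi}f$ gives

$$\|\nabla f\|_\tau\le C(\tau\|f\|_\tau+\mathcal H).\tag{13}$$

Take $\varepsilon=\theta/\tau$ with $\theta\le1$. Over distances $\varepsilon$, the weight changes by a factor that is bounded independently of $\theta$ and $\tau$. By (13), we can fix $\theta$ so small that

$$\|f-f_\varepsilon\|_\tau\le C\varepsilon\|\nabla f\|_\tau\le\tfrac12\|f\|_\tau+\tau^{-1}\mathcal H.$$

Equations (10) and (12) give $\tau^{3/2}\|f_\varepsilon\|_\tau\le C\tau(\mathcal H+\|f\|_\tau)$. Hence $\|f\|_\tau\le C\tau^{-1/2}(\mathcal H+\|f\|_\tau)$. For large $\tau$ the last term is absorbed, and (13) completes the proof. $\square$

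**Theorem 2** *Let $B^+=\{|y|<R_0,\ y_n>0\}$ be a half ball in boundary normal coordinates at a point of $\Gamma$. Let $N=(1,N_2,\dots,N_n)$ have Lipschitz constant $\ell$, with $N_n=0$ on $\{y_n=0\}$. Suppose that $u\in H^2(B^+)$ and $w\in BV(B^+)\cap L^\infty(B^+)$ satisfy*

$$Lu=w,\quad\partial_jw=N_j\partial_1w\ \text{ in }B^+,\qquad u=\partial_nu=0\ \text{ on }\{y_n=0\}.$$

*Fix $R>0$ with $4R<R_0$ and $6\ell R\le1$. If $u$ vanishes near a point $z$ with $z_n=0$ and $|z|<R$, then $u=0$ in $B^+\cap B_R(z)$.*

*Proof* We translate $z$ to the origin and work in $B_{3R}$.

*Step 1: A corrected Hessian.* Let $\nu=N/|N|_g$, so that $g^{ij}\nu_i\nu_j=1$. In $B^+$, write $\Delta=g^{ij}\partial_i\partial_j+b^i\partial_i$ and put $r=qu-b^i\partial_iu$. Extend $u$, $w$, $r$, $g^{ij}$ and $\nu_1,\dots,\nu_{n-1}$ evenly in $y_n$, and extend $\nu_n$ oddly.

The extensions satisfy $u\in H^2$ and $r\in H^1$. The fields $g$ and $\nu$ are Lipschitz, and $Dw$ has no mass on $\{y_n=0\}$. In the full ball,

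$$g^{ij}\partial_i\partial_ju=r-w,\qquad\nu_j\partial_iw=\nu_i\partial_jw.$$

Define

$$S_{ij}=\partial_i\partial_ju+w\,\nu_i\nu_j,\qquad M=|u|+|\nabla u|+|S|+|w|.$$

Then $S$ is symmetric, $g^{ij}S_{ij}=r$, and $|\nabla^2u|+|\nabla r|\le CM$. The derivatives of $w$ cancel in the curl of $S$:

$$C_{ijk}:=\partial_iS_{jk}-\partial_jS_{ik}=w\big[\partial_i(\nu_j\nu_k)-\partial_j(\nu_i\nu_k)\big].$$

Lipschitz functions multiply $H^{-1}_{\rm loc}$, so we may compute

$$Y_l:=\partial_i(g^{ij}S_{jl})=\partial_lr-(\partial_lg^{ij})S_{ij}+(\partial_ig^{ij})S_{jl}+g^{ij}C_{ilj}.$$

Thus $|Y|\le CM$. Using $\partial_jS_{kl}=\partial_kS_{jl}+C_{jkl}$, we find

$$\mathcal PS_{kl}=\partial_kY_l+\partial_i\big(g^{ij}C_{jkl}-(\partial_kg^{ij})S_{jl}\big)=\operatorname{div}H_{kl},\qquad|H_{kl}|\le CM.\tag{14}$$

By Lemma 7, $S\in H^1_{\rm loc}$.

*Step 2: The trace of $S$ controls the trace of $w$.* The function $\partial_1^2u=S_{11}-w\nu_1^2$ is locally of bounded variation, so it has a trace on $\{y_n=0\}$ from above. For a test function $\zeta$ of the tangential variables,

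$$\frac1\varepsilon\int_{0<y_n<\varepsilon}\zeta\,\partial_1^2u\,dy=\frac1\varepsilon\int_{0<y_n<\varepsilon}u\,\partial_1^2\zeta\,dy\longrightarrow0,$$

because $u$ has zero trace. Hence the trace of $\partial_1^2u$ vanishes. Since $\nu_1$ is bounded away from zero,

$$|w|\le C|S|\quad\text{on }\{y_n=0\}.\tag{15}$$

*Step 3: Estimates for $S$ and $u$.* By assumption, $M=0$ in some ball $B_\sigma$ with $\sigma<R$. Use the weight $\phi$ for the annulus $\mathcal O=\{\sigma/2<|y|<3R\}$. Choose $\chi\in C_c^\infty(B_{3R})$ with $0\le\chi\le1$ and $\chi=1$ on $B_{2R}$. Put

$$\mathcal E=\exp\big(\tau e^{-4\mu R^2}\big),\qquad \mathcal Z=\|\chi M\|_\tau+\mathcal E.$$

On the support of $\nabla\chi$ we have $e^{\tau\phi}\le\mathcal E$. From now on, constants may also depend on $u$ and $w$. By (14),

$$\mathcal P(\chi S_{kl})=\partial_i\big(\chi H_{kl}^i+g^{ij}S_{kl}\partial_j\chi\big)-H_{kl}\cdot\nabla\chi+g^{ij}\partial_i\chi\,\partial_jS_{kl}.$$

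Lemma 7 gives

$$\tau^{1/2}\|\chi S\|_\tau+\tau^{-1/2}\|\nabla(\chi S)\|_\tau\le C\mathcal Z.\tag{16}$$

Since $|\mathcal Pu|\le CM$, estimate (10) applied to $\chi u$ gives

$$\|\chi u\|_\tau+\|\chi\nabla u\|_\tau\le C\tau^{-1/2}\mathcal Z+C\mathcal E.\tag{17}$$

Apply the trace inequality $\int_{y_n=0}|f|^2\le2\|f\|_{L^2}\|\partial_nf\|_{L^2}$ to $f=e^{\tau\phi}\chi S$. Together with (15) and (16), it yields

$$\int_{y_n=0}e^{2\tau\phi}\chi^2w^2\le C\|\chi S\|_\tau\big(\tau\|\chi S\|_\tau+\|\nabla(\chi S)\|_\tau\big)\le C\mathcal Z^2.\tag{18}$$

*Step 4: Transport from the boundary.* In the upper half of $B_{3R}$, let $X=e_n-N_ne_1$. Then $X\cdot Dw=0$. The chain rule in $BV$ [2, Theorem 3.96] gives $X\cdot D(w^2)=0$. Since $|N_n|\le\ell y_n$,

$$X\cdot y\ge y_n(1-\ell|y|)\ge y_n/2.$$

Hence $X\cdot\nabla\phi\le-cy_n$ for some $c>0$. For

$$\zeta=\chi^2e^{2\tau\phi}\big(1+e^{-\sqrt\tau\,y_n}\big)$$

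and large $\tau$, we obtain

$$-\operatorname{div}(\zeta X)\ge\chi^2e^{2\tau\phi}\big(2c\tau y_n+\sqrt\tau\,e^{-\sqrt\tau\,y_n}-C\big)-C\mathcal E^2\ge c'\sqrt\tau\,\chi^2e^{2\tau\phi}-C\mathcal E^2.$$

Here we used $\inf_{s\ge0}(2cs+e^{-s})>0$. The Gauss–Green formula reads

$$-\int_{y_n>0}w^2\operatorname{div}(\zeta X)\,dy=\int_{y_n=0}w^2\zeta.$$

Since $w$ is even, we may take $\chi$ radial and conclude from (18) that

$$\|\chi w\|_\tau\le C\tau^{-1/4}\mathcal Z.\tag{19}$$

Estimates (16), (17) and (19) give

$$\|\chi M\|_\tau\le C\tau^{-1/4}\|\chi M\|_\tau+C\mathcal E.$$

Thus $\|\chi M\|_\tau\le C\mathcal E$ for large $\tau$, and

$$\|u\|_{L^2(B_R)}\le C\exp\big(\tau\,[e^{-4\mu R^2}-e^{-\mu R^2}]\big)\longrightarrow0\quad\text{as }\tau\to\infty.\qquad\square$$

## 5 Uniqueness

Theorem 2 needs a starting point. Lemma 6(b) provides a boundary point near which the difference of two solutions is constant. Assumption $\mathcal A\mathbf 3$ serves only to deal with a nonzero value of this constant.

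We use the following theorem of Kinderlehrer and Nirenberg [21]. Suppose that $u$ is $C^2$ up to a $C^1$ boundary piece, has zero Cauchy data there, and solves $Lu=c$ for a constant $c\ne0$. Then that boundary piece is real analytic. Its relevance to non-radiating sources is known [9], as is the fact that corners radiate [5].

**Lemma 8** *Let $p$ satisfy (4), and let $v_1,v_2\in\mathcal V_p$ with $Kv_1=Kv_2$. Then $v_1=v_2$ in each of the following cases:*

*(a) $\partial\omega$ is smooth, and $v_1=v_2$ near one point of $\partial\omega$;*

*(b) $\mathcal A\mathbf 3$ holds.*

*Proof* The function $w=v_1-v_2$ is bounded by Lemma 3(d). Let $u$ be given by Lemma 1. We first establish a propagation property.

Let $\Gamma_0$ be a component of $\Gamma$ and let $c\in\mathbb R$. Suppose that $\tilde u$ is locally $H^2$ up to $\Gamma_0$, has zero Cauchy data on $\Gamma_0$, and solves $L\tilde u=w-c$ on the inner side of $\Gamma_0$. We claim that

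$$w=c\text{ near one point of }\Gamma_0\quad\Longrightarrow\quad w=c\text{ near every point of }\Gamma_0.\tag{20}$$

Near the given point, the extension of $\tilde u$ by zero solves $L\tilde u=0$, so it vanishes by analyticity. The set of points of $\Gamma_0$ near which $\tilde u$ vanishes is thus nonempty and open. It is closed by Lemma 4(b) and Theorem 2, applied in coordinates centered at a limit point. This proves (20).

(a) Apply (20) with $c=0$ and $\tilde u=u$, and then use Lemma 6(a).

(b) Suppose first that $\partial\omega$ is smooth. By Lemmas 6(b) and 3(d), $w$ equals a constant $c$ near some $x_0\in\Gamma$. Elliptic regularity shows that $u$ is smooth up to the boundary near $x_0$.

If $\partial\omega$ is nowhere analytic, the theorem quoted above forces $c=0$, and (a) applies.

If $\partial\omega$ is analytic, the Cauchy–Kovalevskaya theorem provides a solution of $Lu_0=1$ near $\partial\omega$ with zero Cauchy data. Apply (20) to $\tilde u=u-cu_0$. Then $v_1$ and $v_2+c$ agree near $\Gamma$, and Lemma 6(a) gives $w\equiv c$. Since $Kw=0$ and $K1\ne0$, we get $c=0$.

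Finally, let $\omega$ be a box. No vertex belongs to $\Lambda$, so $w$ equals a constant $c$ near any given vertex. Use coordinates in which $\omega$ is locally $\{y_1,\dots,y_n>0\}$, and let $U$ solve

$$-U''+qU=1,\qquad U(0)=U'(0)=0.$$

Near the vertex, $u-cU(y_1)$ solves the homogeneous equation and has zero Cauchy data on the face $y_1=0$. Hence it vanishes there. Since $u=0$ on the face $y_2=0$, we get $c=0$. Each open face therefore contains a point near which $w=0$. Apply (20) with $\tilde u=u$ on each face, and then use Lemma 6(a). $\square$

The main result follows.

**Theorem 3** *Assume $\mathcal A\mathbf 1$–$\mathcal A\mathbf 2$, and let $\rho>0$ and $-\infty\le a<b\le\infty$. The set of solutions of (1) is a point or a line segment. If $\mathcal A\mathbf 3$ also holds, then (1) has exactly one solution.*

*Proof* By Lemma 2, solutions exist, have the same image under $K$, and lie in the same class $\mathcal V_p$. Under $\mathcal A\mathbf 3$, uniqueness is Lemma 8(b).

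Otherwise $\partial\omega$ is smooth. Fix $x_0\in\Gamma\setminus\Lambda$, and map each solution to its constant value near $x_0$. This map is affine on the convex solution set, which is compact in $L^1(\omega)$. It is injective by Lemma 8(a). $\square$

*Remark* If $\overline\omega\subset\Omega$, it suffices to observe $u$ on a nonempty relatively open part of $\partial\Omega$. Zero Cauchy data on that part force $u=0$ in the connected set $\Omega\setminus\overline\omega$. Thus Lemma 1 remains valid, and the rest of the proof is unchanged.

## 6 Consequences for the split Bregman algorithm

In this section we assume $\mathcal A\mathbf 1$–$\mathcal A\mathbf 3$ and impose no bounds.

### 6.1 Convergence without an additional $L^2$ term

Let $v^*$ be the solution of (1). Let $V_h\subseteq BV(\omega)$ be subspaces such that each $\varphi\in C^\infty(\overline\omega)$ is the limit, in the $BV$ norm, of some $\varphi_h\in V_h$. Suppose that $d_h\to d$ in $L^2(\partial\Omega)$, and that $K_h\to K$ in the norm of operators from $L^{4/3}(\omega)$ to $L^2(\partial\Omega)$. Let $J_h$ be $J$ with $K_h$ and $d_h$ in place of $K$ and $d$.

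**Corollary 1** *If $v_h\in V_h$ and $J_h(v_h)-\inf_{V_h}J_h\to0$, then $v_h\to v^*$ in $L^{4/3}(\omega)$ and $\mathrm{TV}(v_h)\to\mathrm{TV}(v^*)$.*

*Proof* We have $\limsup J_h(v_h)\le J(\varphi)$ for each $\varphi\in C^\infty(\overline\omega)$. Such functions are dense in $BV(\omega)$ for strict convergence, so $\limsup J_h(v_h)\le J(v^*)$. Since $K_h1\to K1\ne0$, the functions $v_h$ are bounded in $BV(\omega)$. By lower semicontinuity, every cluster point in $L^{4/3}(\omega)$ solves (1), and so equals $v^*$ by Theorem 3. The values $J_h(v_h)$ and the data terms then converge, and hence so do the total variations. $\square$

The choice $V_h=BV(\omega)$, $K_h=K$ shows that $v^*$ depends continuously on the data.

The hypotheses also hold when $\Omega$ and $\omega$ are boxes and one uses piecewise linear elements on shape-regular meshes that resolve $\omega$, as in [15]. In that case $K_h\to K$ in norm because $L^{4/3}(\omega)$ embeds compactly in $H^1(\Omega)'$.

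Let $v_h^k$ be the iterates of the split Bregman method [15, Algorithm 2], with $\kappa=0$, exact inner solves, and the Euclidean norm in the shrinkage step. For fixed $h$, the values $J_h(v_h^k)$ converge to $\min_{V_h}J_h$; see [8] and [15, Theorem 1]. Corollary 1 gives

$$\lim_{h\to0}\ \limsup_{k\to\infty}\|v_h^k-v^*\|_{L^1(\omega)}=0.$$

This holds even if the discrete problems have several solutions.

### 6.2 Exact data

The constrained algorithm in [15, Sect. 4] addresses the discrete version of

$$\min\ \mathrm{TV}(v)\quad\text{subject to}\quad Kv=Kv^\dagger.\tag{21}$$

For this problem, the source condition alone implies identifiability.

**Corollary 2** *Suppose that $v^\dagger$ minimizes $\mathrm{TV}(v)-\int_\omega pv$ over $BV(\omega)$, where $p=K^*\xi$ and $\xi$ has the integrability required of $d$. Then $v^\dagger$ is the only solution of (21).*

*Proof* The integral $\int_\omega pv=(\xi,Kv)_{L^2(\partial\Omega)}$ is constant on the feasible set. Hence $v^\dagger$ solves (21), and any other solution also minimizes $\mathrm{TV}(v)-\int_\omega pv$. Apply Lemmas 2(a) and 8(b). $\square$

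### 6.3 Example

Up to the sign of the source, Example 2 in [15] has $\Omega=(0,1)^2$, $\omega=(1/4,3/4)^2$, $q=1$ and $\beta=0$. By Theorem 3, the associated problem (1) has a unique solution for every $d\in L^2(\partial\Omega)$ and every $\rho>0$.

The true source in that example is $v^\dagger=5$ for $x_1<1/2$ and $v^\dagger=-5$ for $x_1>1/2$. Put

$$\zeta(s)=\frac{\cosh(1/4)-\cosh(s-1/2)}{\cosh(1/4)-1},\qquad p(x)=\zeta'(x_1).$$

Then $Lp=0$ in $\mathbb R^2$, so $p=K^*(\nabla p\cdot\mathbf n)$. On $[1/4,3/4]$ we have $0\le\zeta\le1$, with $\zeta(1/2)=1$ and $\zeta=0$ at the endpoints. Therefore

$$\int_\omega pv\,dx=-\int_\omega\zeta(x_1)\,\partial_1v\le\mathrm{TV}(v),$$

with equality for $v=v^\dagger$. By Corollary 2, $v^\dagger$ is the only solution of (21), in agreement with the reconstructions reported in [15].

This success depends on the jump crossing the whole control domain. If $v^\dagger$ is replaced by the characteristic function of a disc compactly contained in $\omega$, then (9) rules out convergence of the solutions of (1) to $v^\dagger$, even for exact data and $\rho\to\infty$.

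## 7 Conclusions

We have analyzed isotropic TV regularization for identifying the source in $-\Delta u+qu=v$ from boundary data, with constant $q\ge0$ and $n\in\{2,3\}$. Under $\mathcal A\mathbf 1$–$\mathcal A\mathbf 3$, the regularized problem has exactly one solution, although the forward operator has an infinite dimensional null space. Without bounds, this solution depends continuously on the data and is the limit of the approximations in Sect. 6.1.

Uniqueness and the boundary bias of the method have a common cause. Every level surface reaches the boundary of the control domain, and near that boundary the data determine the solution.

Three cases remain open:

- For smooth boundaries that are analytic in some places but not everywhere, we have not excluded a segment of solutions.
- For the exact-data problem (21), we have proved uniqueness only under a source condition.
- The translation argument in Lemma 5 does not cover variable coefficients, the Helmholtz equation or spatially weighted TV.
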